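# The price of convexity: completeness of Sig-Splines and an exponential gap to neural spline flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Sig-Splines are universal time series generators with a convex calibration problem. We ask whether another convex architecture could do better, and what convexity costs. Consider a class of Markov transition densities that are constant on $N$ bins, bounded above and away from zero, and equicontinuous in the history. Suppose some model with $m$ parameters and a concave log-likelihood approximates the class within Kullback–Leibler divergence $\eta\le 1/N$ at every history. We prove that a Sig-Spline with weights in a subspace of dimension at most $(m+1)^D$ then achieves $O(\eta)$, where $D=O(N^{5/4}\eta^{-1/4})$. The order of $D$ is optimal for $N\ge4$, small $N\eta$ and large $m$.

Consequently, every model with a concave log-likelihood needs $2^{\Omega(r)}$ parameters to match one-neuron spline flows with $r$ lags, uniformly and to a small constant accuracy. For flows with $2r$ ReLU units, an exponential bound also holds for the error averaged over a stationary law.

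## 1 Introduction

A generative model for a time series has to learn the law of the next observation given the past. Neural spline flows [5] can describe this law with few parameters, but their calibration is not convex. Wiese, Murray and Korn [22] replace the network by a linear functional of the path signature. They show that the resulting *Sig-Spline* is universal and that its negative log-likelihood is convex.

Universality says nothing about the size of a model, so it does not tell us what is lost in this exchange. A lower bound for Sig-Splines alone would not tell us either. Convex calibration is also possible with probit links, mixtures of fixed components, nested logits and shape constraints. Some such construction might have been both convex and as small as a network.

In this paper, we compare Sig-Splines with all convex models at once. The main step is to show that, wherever a convex model is close to a well-behaved target, its log-density is close to a polynomial *in its parameters*. The degree of this polynomial does not depend on the number of parameters. We assume no smoothness or boundedness of the model. The targets are $N$-bin transition densities, bounded above and away from zero and equicontinuous in the history. Errors are uniform over histories unless stated otherwise.

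There are three conclusions:

- *Completeness.* Accuracy $\eta\le1/N$ for a convex model with $m$ parameters implies accuracy $O(\eta)$ for a Sig-Spline with $(m+1)^{O(N^{5/4}\eta^{-1/4})}$ free parameters (Theorem 1). With a larger exponent, this extends to bounded convex objectives whose regret controls the squared error (Theorem 3).
- *Sharpness.* For $N\ge4$, small $N\eta$ and $m\ge\eta^{-4}$, the exponent is optimal up to a constant factor, even if the signature is replaced by arbitrary features (Theorem 2).
- *Separation.* Every convex model needs exponentially many parameters in the number of lags to match one neuron to a small constant accuracy (Theorem 4). For a shallow network, this remains true of the averaged divergence used in calibration (Theorem 5).

## 2 Related work

Barron [1] showed that shallow networks can avoid a curse of dimensionality suffered by every fixed linear space. Later lower bounds cover linear features combined with convex losses [4, 10]. Horvath et al. [9] give approximation rates for signature regression. In all of these lower bounds, the predictor is assumed to be linear in its parameters.

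A second line of work asks which link functions make a loss convex. Pratt [16] treats ordinal regression, and Reid and Williamson [18] treat binary losses. Sablica, Hornik and Rusch [20] show that the softmax is the only globally concave member of a particular family of categorical links. Our models need not be of the form "link applied to a linear predictor".

Our proofs borrow several ideas. Reading a randomized procedure as a polynomial is standard in query complexity [2]. The spherical kernel in Lemma 3 follows Newman and Shapiro [14] and Fang and Fawzi [6]. Lemma 4 is Sherstov's pattern matrix method [21], which we combine with symmetrization [13] and Paturi's theorem [15]. The rank bound for majority that it yields goes back to Razborov [17]. Hiding many bumps, centred on a code, inside a convex function is a device of Feldman [7].

Two papers are closest to ours. Chornomaz, Moran and Waknine [3] prove that a finite binary class with an exact reduction to convex optimization in $\mathbb R^m$ has sign-rank at most $m+1$. Their theorem recovers noiseless labels, whereas we have to recover conditional probabilities. Feldman, Guzmán and Vempala [8] turn statistical query lower bounds into dimension lower bounds for bounded convex objectives. For bounded log-likelihoods, that approach leads to bounds of the type of Theorem 5. It requires a class that is hard to learn from averages, and it does not produce an equivalent linear model.

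## 3 Signatures

Fix a number of lags $r\ge1$. A *history* is a point $x=(x_1,\dots,x_r)$ of $\mathcal X=[0,1]^r$, with $x_1$ the oldest observation.

**Definition 1 (Signature of a history).** Let $X$ be the piecewise linear path through $(0,0),(1,x_1),\dots,(r,x_r)$. Then $\mathrm{Sig}^{(L)}(x)$ is the vector of iterated integrals
$$\int_{0<t_1<\dots<t_k<r}dX^{i_1}_{t_1}\cdots dX^{i_k}_{t_k},\qquad 0\le k\le L .$$

We need only the following standard fact.

**Lemma 1 (Polynomials).** *Every polynomial in $x$ of degree at most $k$ is a linear functional of $\mathrm{Sig}^{(rk)}(x)$.*

*Proof.* Put $x_0=0$. The word consisting of $i$ time letters followed by one space letter gives
$$\sum_{s=1}^r(x_s-x_{s-1})\int_{s-1}^s \frac{t^i}{i!}\,dt .$$
For $0\le i<r$ these linear forms are independent. Indeed, a polynomial of degree less than $r$ with zero integral on each of $r$ disjoint intervals has $r$ roots, so it vanishes. Thus each $x_s$ is a functional of order at most $r$. By the shuffle identity [12], a product of functionals is a functional whose order is at most the sum of the orders. ∎

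## 4 Spline flows and convex models

### 4.1 Spline flows

Divide $[0,1]$ into $N\ge2$ equal bins $I_1,\dots,I_N$. A spline CDF with linear interpolation has a density that is constant on each bin. We identify $u\in\mathbb R^N$ with the corresponding step function. Thus $\int u=N^{-1}\sum_j u_j$, and $\|u\|_1,\|u\|_2,\|u\|_\infty$ are norms of functions on $[0,1]$. Scalar functions and inequalities act coordinatewise. For $0<b<1$, set
$$\Phi(u)=\frac{e^u}{\int e^u},\qquad \mathcal Q_b=\Big\{q\in\mathbb R^N:\int q=1,\ b\le q\le 1/b\Big\},$$
and write $\mathrm{KL}(p,q)=\int p\ln(p/q)$.

**Definition 2 (Target class).** An *$(N,b)$-class* is an equicontinuous family $\mathcal P$ of maps $\mathcal X\ni x\mapsto p(\cdot|x)\in\mathcal Q_b$.

**Definition 3 (Softmax model and Sig-Spline).** A *softmax model with $M$ parameters* has the densities
$$\Phi\Big(f_0(x)+\sum_{k=1}^M\beta_kf_k(x)\Big),\qquad\beta\in\mathbb R^M,$$
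for fixed Borel features $f_k:\mathcal X\to\mathbb R^N$. It is a *Sig-Spline with $M$ free parameters* if $f_0=0$ and $f_k=U_k\,\mathrm{Sig}^{(L)}$ for some order $L$ and matrices $U_k$.

The latter is the model of [22] with its weight matrix restricted to a linear subspace.

### 4.2 Convex models

**Definition 4 (Convex model).** A *convex model with $m$ parameters* consists of a convex set $\Theta\subset\mathbb R^m$ and Borel functions $p_\theta(y|x)\ge0$, $\theta\in\Theta$, such that

1. $\int_0^1p_\theta(y|x)\,dy\le1$ for all $\theta$ and $x$;
2. $\theta\mapsto\ln p_\theta(y|x)\in[-\infty,\infty)$ is concave for all $x$ and $y$.

It is *normalized* if equality always holds in the first condition.

The second condition says that the negative log-likelihood is convex for every dataset of transitions. Allowing mass below one includes concave lower bounds on a log-likelihood. The densities need not be step functions. Every softmax model is a normalized convex model.

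**Definition 5 (Accuracy).** A model *$\eta$-approximates* $\mathcal P$ if for every $p\in\mathcal P$ there is a parameter $\theta$ with
$$\mathrm{KL}\big(p(\cdot|x),p_\theta(\cdot|x)\big)\le\eta\qquad\text{for all }x\in\mathcal X .$$

**Remark 1 (Multivariate series).** In [22], a multivariate transition density is a product of scalar conditional densities, each with its own convex objective. Lemma 1 holds channel by channel for strictly increasing time stamps. Our results therefore apply to each such factor.

## 5 Completeness of Sig-Splines

Our main result replaces an arbitrary convex model by a Sig-Spline. All remaining proofs are in Appendix A.

**Theorem 1 (Completeness).** *For each $b\in(0,1)$ there is a constant $C$ with the following property. Let $\mathcal P$ be an $(N,b)$-class and let $0<\eta\le1/N$. If a convex model with $m$ parameters $\eta$-approximates $\mathcal P$, then a Sig-Spline with at most*
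$$\binom{m+D}{D}\le(m+1)^D,\qquad D=\big\lceil CN^{5/4}\eta^{-1/4}\big\rceil,$$
*free parameters $C\eta$-approximates $\mathcal P$. Its order of truncation depends only on $\mathcal P$ and $\eta$.*

Neither $C$ nor $D$ depends on the number of lags. Fix $N$ and $b$, and consider a sequence of classes indexed by $r$. At every fixed accuracy it has convex models of size polynomial in $r$ if and only if, at every fixed accuracy, it has such Sig-Splines.

The proof rests on a tension between concavity and the bound on total mass. Together they provide, for each guess $q$ of the target, a better guess that is *affine* in $\theta$. We iterate this improvement and round at random between steps, with probabilities that are polynomials in $\theta$. Because of the rounding, degrees add along the iteration, whereas direct composition would multiply them. A final affine step squares the remaining error.

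**Remark 2 (What is counted).** The weight subspace depends on the convex model, the class and $\eta$, but not on the individual target. Theorem 1 counts calibrated parameters. It does not bound the number of signature terms in terms of $m$, and cannot, because a one-parameter model may use an arbitrarily complicated feature. It also makes no claim about the cost of computing the subspace.

The theorem extends to targets that are not step functions.

**Corollary 1 (Lipschitz densities).** *Let $\mathcal P$ be an equicontinuous family of transition densities on $\mathcal X\times[0,1]$ that take values in $[b,1/b]$ and are $A$-Lipschitz in $y$. There are $C,\eta_1>0$, depending only on $b$ and $A$, such that the following holds for $0<\eta\le\eta_1$. If a convex model with $m$ parameters $\eta$-approximates $\mathcal P$, then a Sig-Spline with $\lceil\eta^{-1/2}\rceil$ bins and at most $(m+1)^{C\eta^{-7/8}}$ free parameters $C\eta$-approximates $\mathcal P$.*

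Both powers in the exponent of Theorem 1 are necessary.

**Theorem 2 (Sharpness).** *There is an absolute constant $c>0$ with the following property. Let $r\ge1$, $N\ge4$, $0<\eta\le c/N$ and $m\ge\eta^{-4}$. Then some normalized convex model with at most $m$ parameters contains a finite $(N,1/4)$-class for which every $\eta$-approximating softmax model on these $N$ bins has at least*
$$m^{\,cN^{5/4}\eta^{-1/4}}$$
*parameters.*

Completeness is not specific to the likelihood, as the next result shows.

**Definition 6 (Consistent convex objective).** Let $\Theta\subset\mathbb R^m$ be convex. Let $J(\theta,x)\in[0,1]^N$ have coordinates that are convex in $\theta$, where $J_j$ is the loss when the next value falls in $I_j$. Its *regret* is
$$\mathrm{Reg}_x(q,\theta)=\int qJ(\theta,x)-\inf_{\theta'\in\Theta}\int qJ(\theta',x).$$
For $0<\gamma\le1$, the objective is *$\gamma$-consistent on $\mathcal Q_b$* if there is a read-out $p_\theta(\cdot|x)\in\mathbb R^N$ with
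$$\mathrm{Reg}_x(q,\theta)\ge\gamma\|q-p_\theta(\cdot|x)\|_2^2\qquad\text{for all }q\in\mathcal Q_b,\ \theta\in\Theta,\ x\in\mathcal X .$$

The read-out may depend on $\theta$ in any way.

**Theorem 3 (Other objectives).** *Let $\mathcal P$ be an $(N,b)$-class and $0<\eta\le1/2$. Let $J$ be a convex objective with $m$ parameters that is $\gamma$-consistent on $\mathcal Q_b$. Suppose every $p\in\mathcal P$ has a parameter $\theta$ with $\mathrm{Reg}_x(p(\cdot|x),\theta)\le\gamma\eta$ for all $x$. Then a Sig-Spline with at most $(m+1)^D$ free parameters $C\eta$-approximates $\mathcal P$, where*
$$D=\big\lceil CN^3\gamma^{-2}\eta^{-1}\ln(1/\eta)\big\rceil$$
*and $C$ depends only on $b$.*

## 6 Comparison with neural spline flows

### 6.1 A single neuron

Theorems 1 and 3 turn lower bounds for linear features into lower bounds for convex models. Take two bins, and let $\mathcal P_r$ consist of the neural spline flows
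$$p_w(\cdot|x)=\Phi(u,0),\qquad u=\tanh\Big(\sum_{i=1}^rw_i(4x_i-2)\Big),\qquad w\in\{\pm1\}^r .$$
This is a $(2,1/2)$-class, described exactly by one neuron with $r$ weights.

**Theorem 4 (Price of convexity).** *There are absolute constants $\eta_0,c,r_0>0$ such that, for $r\ge r_0$:*

1. *every convex model that $\eta_0$-approximates $\mathcal P_r$ has at least $2^{cr}-1$ parameters;*
2. *every objective satisfying the assumptions of Theorem 3 for $\mathcal P_r$, $b=1/2$ and $\eta=\eta_0$ has at least $2^{c\gamma^2r}-1$ parameters.*

This class is easy to identify. If histories are uniformly distributed, $w_i$ is the sign of the covariance between $x_i$ and the indicator of the first bin.

### 6.2 The adapted divergence

Calibration averages the error over histories. We now show that the gap is not caused only by rare histories.

Let $\Lambda$ be the $1$-periodic function equal to $4|t-\frac12|-1$ on $[0,1]$. For $k\in\{0,1\}^r$ with $k_1=1$, define
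$$p_k(\cdot|x)=\Phi(u,-u),\qquad u=\Lambda(\langle k,x\rangle).$$
Since $\Lambda$ has $2r$ linear pieces on $[0,r]$, this is a neural spline flow with one hidden layer of $2r$ ReLU units. Its two values are $1\pm\tanh u$. From $\Lambda(t+\frac12)=-\Lambda(t)$ we get $\int_0^1p_k(y|x)\,dx_1=1$, so the uniform law on $\mathcal X$ is stationary. Under this law, the adapted divergence of [22] is
$$\mathrm{aKL}(p_k,p_\theta)=\int_{\mathcal X}\mathrm{KL}\big(p_k(\cdot|x),p_\theta(\cdot|x)\big)\,dx .$$

**Theorem 5 (Average error).** *Every convex model with $m$ parameters satisfies*
$$\max_k\ \inf_{\theta\in\Theta}\ \mathrm{aKL}(p_k,p_\theta)\ \ge\ \frac19-11(m+1)2^{-r/3}.$$

The proof shows more. For some $k$, the model gains at most $11(m+1)2^{-r/3}$ in expected log-likelihood per step over independent uniform noise.

## 7 Conclusion

For bounded, positive spline targets with a fixed number of bins and fixed uniform accuracy, Sig-Splines are within a polynomial of the smallest convex model. We determined the order of that polynomial's degree. We also showed that convex calibration itself, whatever the features, can cost exponentially many parameters compared with a very small network.

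Two questions remain open here:

- *Averaged completeness.* Our polynomials can be large at histories where the convex model is inaccurate. We do not know whether Theorem 1 holds with the adapted divergence in both the assumption and the conclusion.
- *Small densities.* We have not optimized the dependence on $b$, and our comparison does not cover densities that vanish.

## A Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $b$ and may change between lines. Put $\psi(t)=e^t-1-t$. Then
$$\tfrac13\min(t^2,|t|)\le\psi(t)\le e^{|t|}t^2. \tag{1}$$
For a positive density $q$ and a function $u$, direct calculation gives
$$\int q(\ln q-u)=\int q\,\psi(u-\ln q)+1-\int e^u. \tag{2}$$
Since $\ln z\le z-1$, it follows that
$$\mathrm{KL}(q,\Phi(u))\le\int q\,\psi(u-\ln q), \tag{3}$$
with equality when $\int e^u=1$.

### A.1 Proof of Theorem 1

**Lemma 2 (Affine majorants).** *Let $\Theta\subset\mathbb R^m$ be nonempty and convex, and let $q$ be a positive step density. Suppose $g:\Theta\to\mathbb R^N$ has concave coordinates and $\int qg\le0$ on $\Theta$. Then there is an affine map $v:\mathbb R^m\to\mathbb R^N$ with $v\ge g$ on $\Theta$ and $\int qv\equiv0$.*

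*Proof.* If a finite concave function lies below a finite convex function on $\Theta$, then an affine function lies between them. This follows from Fenchel duality [19, Theorem 31.1].

Choose an affine $v_1$ with $q_1g_1\le q_1v_1\le-\sum_{j\ge2}q_jg_j$. Replacing $g_1$ by $v_1$ preserves the assumptions. Repeat for $j=2,\dots,N-1$, and define $v_N$ by $\sum_jq_jv_j=0$. ∎

**Lemma 3 (Polynomial rounding).** *For each integer $n\ge N$ there are a finite set $\Sigma_n$ of step densities and polynomials $w_{n,\sigma}$ on $\mathbb R^N$, $\sigma\in\Sigma_n$, of degree at most $2n$, with the following property. For every step density $\zeta$, the numbers $w_{n,\sigma}(\zeta)$ form a probability distribution on $\Sigma_n$, and*
$$\sum_\sigma w_{n,\sigma}(\zeta)\,\big\|\sqrt\sigma-\sqrt\zeta\big\|_2^2\le\frac{4N^2}{n^2}.$$

*Proof.* Let $\mu$ be the law of one coordinate of a uniform point on the sphere $S^{N-1}$. Its orthonormal polynomials $G_k$ are the Gegenbauer polynomials with parameter $\nu=(N-2)/2$. They satisfy $tG_k=a_{k+1}G_{k+1}+a_kG_{k-1}$, with $a_k>0$ and
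$$4a_k^2=1-\frac{\nu(\nu-1)}{(k+\nu)(k+\nu-1)}\qquad(k\ge2).$$
For $k>n$ this gives $2a_k\ge\min(1,4a_k^2)\ge1-N^2/(4n^2)$.

Let $h=\sum_{i=1}^nc_iG_{n+i}$ with $c_i=\sqrt{2/(n+1)}\,\sin\frac{\pi i}{n+1}$. Then $\int h^2d\mu=1$ and
$$\int t\,h(t)^2d\mu=2\sum_{i=1}^{n-1}a_{n+i+1}c_ic_{i+1}\ge\Big(1-\frac{N^2}{4n^2}\Big)\cos\frac\pi{n+1}.$$
Put $s=\sqrt{\zeta/N}\in S^{N-1}$. Draw $\omega$ with density $h(\langle s,\omega\rangle)^2$ with respect to the uniform law. In the Euclidean norm,
$$\mathbb E|s-\omega|^2=2-2\int t\,h^2d\mu\le\frac{N^2/2+\pi^2}{n^2}\le\frac{3N^2}{n^2}.$$
Replacing $\omega$ by $\omega^+=(|\omega_1|,\dots,|\omega_N|)$ does not increase its distance to $s$.

Partition the nonnegative part of the sphere into finitely many Borel cells of diameter at most $N/(4n)$. Choose a point $z$ in each cell, and output $\sigma=Nz^2$ when $\omega^+$ lies in that cell. Then $\|\sqrt\sigma-\sqrt\zeta\|_2=|z-s|$, and the error bound follows from $\sqrt3+\frac14\le2$.

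The probability of each output is a polynomial in $s$ of degree at most $4n$. It is even in every coordinate, so it is a polynomial of degree at most $2n$ in $\zeta$. ∎

The next proposition is the core of the proof.

**Proposition 1 (Dimension-free polynomial approximation).** *Let $\Theta\subset\mathbb R^m$ be nonempty and convex. Let $\ell:\Theta\to\mathbb R^N$ have concave coordinates and satisfy $\int e^{\ell}\le1$. Write $\kappa(q,\theta)=\int q(\ln q-\ell(\theta))$. For $0<\eta\le1/N$ there is a polynomial map $P:\mathbb R^m\to\mathbb R^N$ of degree at most $CN^{5/4}\eta^{-1/4}$ such that*
$$\|P(\theta)-\ln p\|_\infty\le C,\qquad\|P(\theta)-\ln p\|_2^2\le C\eta \tag{4}$$
*whenever $\theta\in\Theta$, $p\in\mathcal Q_b$ and $\kappa(p,\theta)\le\eta$.*

*Proof.* By (2), $\kappa\ge0$. For each $q\in\mathcal Q_{b^2}$, Lemma 2 therefore gives an affine map $v^q$ with
$$v^q\ge\ell-\ln q\ \text{ on }\Theta,\qquad\int qv^q\equiv0. \tag{5}$$
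For the analysis, fix $\theta\in\Theta$ and $p\in\mathcal Q_b$ with $\kappa(p,\theta)\le\eta$. The polynomial will not depend on this pair.

*Step 1: preliminary bounds.* By (2), both $\int p\,\psi(\ell(\theta)-\ln p)$ and $1-\int e^{\ell(\theta)}$ lie in $[0,\eta]$. In particular, $\psi(\ell_j(\theta)-\ln p_j)\le N\eta/b\le1/b$ for each $j$. By (1),
$$\|\ell(\theta)-\ln p\|_\infty\le C,\qquad\|\ell(\theta)-\ln p\|_2^2\le C\eta. \tag{6}$$
Let $q\in\mathcal Q_{b^2}$ and $g=\ell(\theta)-\ln q$. Equations (1) and (2) give $\|\ln p-\ln q\|_2^2\le C\,\mathrm{KL}(p,q)$ and $\kappa(q,\theta)\le\int q\psi(g)+\eta$. Hence there is $C_0=C_0(b)\ge1$ with
$$\|g\|_\infty\le C_0,\qquad \max\Big\{\int pg^2,\ \kappa(q,\theta)\Big\}\le C_0\big(\mathrm{KL}(p,q)+\eta\big). \tag{7}$$

*Step 2: an affine improvement.* Put $\lambda=1/(2C_0)$ and
$$\zeta^q(\theta)=q\,\big(1+\lambda v^q(\theta)\big).$$
This map is affine in $\theta$ and has integral one. At our fixed $\theta$, (5) and (7) give $\zeta^q(\theta)\ge q(1+\lambda g)\ge q/2$, so it is a positive density. We have $\int pg\ge\mathrm{KL}(p,q)-\eta$, and $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. Therefore
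$$\mathrm{KL}(p,\zeta^q(\theta))\le\mathrm{KL}(p,q)-\lambda\int pg+\lambda^2\int pg^2\le\Big(1-\frac\lambda2\Big)\mathrm{KL}(p,q)+\eta. \tag{8}$$

*Step 3: returning to $\mathcal Q_{b^2}$.* For a step density $\sigma$, let $\bar\sigma$ be obtained by clipping its values to $[b,1/b]$. Set
$$\Pi\sigma=\Phi(\ln\bar\sigma)\in\mathcal Q_{b^2},\qquad\Delta(\sigma)=\Big(\int p\,\psi(\ln\bar\sigma-\ln p)\Big)^{1/2}.$$
By (3), $\mathrm{KL}(p,\Pi\sigma)\le\Delta(\sigma)^2$. Clipping moves each coordinate towards that of $p$, so $\Delta(\zeta)^2\le\mathrm{KL}(p,\zeta)$ for every positive step density $\zeta$.

The function $\sqrt\psi$ is Lipschitz on bounded intervals, and $\ln\bar\sigma_j$ is a Lipschitz function of $\sqrt{\sigma_j}$. Thus $|\Delta(\sigma)-\Delta(\zeta)|\le C\|\sqrt\sigma-\sqrt\zeta\|_2$. Together these facts give
$$\mathrm{KL}(p,\Pi\sigma)^{1/2}\le\mathrm{KL}(p,\zeta)^{1/2}+C\big\|\sqrt\sigma-\sqrt\zeta\big\|_2. \tag{9}$$

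*Step 4: iteration.* Set
$$a=1-\lambda/8,\qquad\rho=(\eta/N)^{1/4},\qquad n_t=\lceil Na^{-t}\rceil ,$$
and let $T$ be the least integer with $a^T\le\rho$. Start from $q_0=1$. For $t=1,\dots,T$, draw $\sigma_t\in\Sigma_{n_t}$ with probabilities $w_{n_t,\sigma}(\zeta^{q_{t-1}}(\theta))$, and put $q_t=\Pi\sigma_t$.

Let $e_t=(\mathbb E\,\mathrm{KL}(p,q_t))^{1/2}$. By (8), (9), Lemma 3 and Minkowski's inequality,
$$e_t\le(1-\lambda/4)\,e_{t-1}+\sqrt\eta+Ca^t .$$
Since $e_0\le C$ and $1-\lambda/4<a$, we get $e_T\le C(a^T+\sqrt\eta)$. The assumption $\eta\le1/N$ gives $\eta\le\rho^2$, and hence $e_T^2\le C\rho^2$.

*Step 5: the polynomial.* For all $\vartheta\in\mathbb R^m$, define
$$P(\vartheta)=\sum_{\sigma_1,\dots,\sigma_T}\ \Big[\prod_{t=1}^Tw_{n_t,\sigma_t}\big(\zeta^{q_{t-1}}(\vartheta)\big)\Big]\big(\ln q_T+v^{q_T}(\vartheta)\big),$$
where $q_0=1$ and $q_t=\Pi\sigma_t$ in each summand. This finite sum does not depend on the fixed pair $(p,\theta)$. Its degree is at most
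$$1+2\sum_{t=1}^Tn_t\le CN/\rho=CN^{5/4}\eta^{-1/4}.$$

At our fixed $\theta$ we have $P(\theta)-\ell(\theta)=\mathbb ER$, where $R=\ln q_T+v^{q_T}(\theta)-\ell(\theta)$. By (5), $R\ge0$ and $\int q_TR=\kappa(q_T,\theta)$. Using (7) and Step 4,
$$\|P(\theta)-\ell(\theta)\|_1\le b^{-2}\,\mathbb E\,\kappa(q_T,\theta)\le C\rho^2 .$$
Every $u\in\mathbb R^N$ satisfies $\|u\|_\infty\le N\|u\|_1$ and $\|u\|_2^2\le N\|u\|_1^2$. Since $N\rho^2\le1$ and $N\rho^4=\eta$, these inequalities and (6) give (4). ∎

*Proof of Theorem 1.* For each history $x$, define
$$\ell^x_j(\theta)=N\int_{I_j}\ln p_\theta(y|x)\,dy\in[-\infty,\infty). \tag{10}$$
These functions are concave in $\theta$, and Jensen's inequality gives $\int e^{\ell^x}\le1$. For a positive step density $q$,
$$\mathrm{KL}(q,p_\theta(\cdot|x))=\int q\big(\ln q-\ell^x(\theta)\big).$$
Apply Proposition 1 on the convex set where all coordinates of $\ell^x$ are finite. This gives a polynomial $P_x(\theta)=\sum_{|\alpha|\le D}c_\alpha(x)\theta^\alpha$. If that set is empty, take $P_x=0$.

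Let $\varphi_i$, $i\in\{0,\dots,k\}^r$, be the tensor Bernstein basis on $\mathcal X$. These polynomials are nonnegative and sum to one. By equicontinuity, we can choose $k$, depending only on $\mathcal P$ and $\eta$, such that
$$\Big\|\sum_i\varphi_i(x)\ln p(\cdot|i/k)-\ln p(\cdot|x)\Big\|_\infty\le\sqrt\eta\qquad(p\in\mathcal P,\ x\in\mathcal X).$$
Define $f_\alpha(x)=\sum_i\varphi_i(x)c_\alpha(i/k)$. By Lemma 1, these $\binom{m+D}{D}$ features are linear in $\mathrm{Sig}^{(r^2k)}(x)$.

Given $p\in\mathcal P$, take $\theta$ as in Definition 5 and use the Sig-Spline parameters $\beta_\alpha=\theta^\alpha$. The logits are $u(x)=\sum_i\varphi_i(x)P_{i/k}(\theta)$. By (4) and the triangle inequality,
$$\|u(x)-\ln p(\cdot|x)\|_\infty\le C,\qquad\|u(x)-\ln p(\cdot|x)\|_2^2\le C\eta .$$
Now (1) and (3) give $\mathrm{KL}(p(\cdot|x),\Phi(u(x)))\le C\eta$. ∎

*Proof of Corollary 1.* Here constants may also depend on $A$. Let $N=\lceil\eta^{-1/2}\rceil$ and let $\bar p$ be the average of $p$ over each bin. These averages form an $(N,b)$-class, and $t=\ln(p/\bar p)$ satisfies $|t|\le C\sqrt\eta$. For every real $s$, (1) gives
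$$\psi(s+t)=e^t\psi(s)+(e^t-1)s+\psi(t)\le C\big(\psi(s)+t^2\big).$$
Take $s=\ln(p_\theta/p)$. By (2), $\mathrm{KL}(p,p_\theta)\le\eta$ implies $\mathrm{KL}(\bar p,p_\theta)\le C_1\eta$.

For small $\eta_1$ we have $C_1\eta\le1/N$, so Theorem 1 applies to the averages with $D\le C\eta^{-7/8}$. Finally, $\mathrm{KL}(p,q)=\mathrm{KL}(p,\bar p)+\mathrm{KL}(\bar p,q)$ for positive step densities $q$, and $\mathrm{KL}(p,\bar p)\le C\eta$. ∎

### A.2 Proof of Theorem 2

The following lemma is due to Sherstov [21]. We include its short proof.

**Lemma 4 (Pattern matrices).** *Let $F:\{\pm1\}^d\to[-H,H]$ with $H>0$, and let $0<\delta\le1$. Suppose $\Psi:\{\pm1\}^d\to\mathbb R$ is orthogonal to all polynomials of degree at most $D$, with $\sum|\Psi|=1$ and $\sum\Psi F\ge\delta H$. Form the matrix with rows $w\in\{\pm1\}^{d\times B}$, columns $(a,s)\in\{1,\dots,B\}^d\times\{\pm1\}^d$ and entries $F(z)$, where $z_i=s_iw_{i,a_i}$. Every matrix $\tilde F$ within $\delta H/2$ of it in each entry has rank at least $\delta^2B^{D+1}/9$.*

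*Proof.* Give rows and columns the uniform probability measures, so that $z$ is uniform. Put $\hat\Psi(S)=\sum_z\Psi(z)\prod_{i\in S}z_i$. Then $|\hat\Psi(S)|\le1$, and
$$2^d\Psi(z)=\sum_{|S|>D}\ \sum_{\alpha\in\{1,\dots,B\}^S}\hat\Psi(S)\,\Big[\prod_{i\in S}w_{i,\alpha_i}\Big]\Big[\mathbf 1_{\{a|_S=\alpha\}}\prod_{i\in S}s_i\Big].$$
The first brackets are orthonormal. The second are orthogonal, with norms $B^{-|S|/2}$. This kernel therefore has operator norm at most $B^{-(D+1)/2}$.

If $\tilde F$ has rank $R$, its nuclear norm is at most $\sqrt R\,(\mathbb E\tilde F^2)^{1/2}\le\frac32H\sqrt R$. Hence
$$\frac{\delta H}2\le\mathbb E\big[2^d\Psi(z)\tilde F\big]\le\frac32H\sqrt R\,B^{-(D+1)/2}. \qquad∎$$

We also use the following consequence of (1) and (2). If $p,q$ are positive step densities, $p_j\ge\frac12$ and $\mathrm{KL}(p,q)\le\eta<1/(6N)$, then
$$|\ln(q_j/p_j)|\le\sqrt{6N\eta}. \tag{11}$$

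*Step 1: choice of sizes.* Put $n=\lfloor(N-2)/2\rfloor\ge N/5$. For a positive integer $k$, write
$$K=30k,\qquad D=nk,\qquad h=\frac{n}{96K^2}.$$
Take the largest $k$ with $h\ge5\sqrt{N\eta}$. If $c$ is small enough, such a $k$ exists and $h\le20\sqrt{N\eta}\le\frac12$. The two bounds on $h$ give
$$D\ge c'N^{5/4}\eta^{-1/4},\qquad2nK^2\le\frac{N^{3/2}\eta^{-1/2}}{960}\le\frac{\eta^{-2}}{960},$$
with an absolute $c'>0$. Set $B=\lfloor(m/(2nK^2))^{1/2}\rfloor$. Since $m\ge\eta^{-4}$, we have $B\ge29\,m^{1/4}$.

*Step 2: a smooth function that polynomials miss.* Let $\mathcal C\subset\{0,\dots,K\}^n$ be a maximal set with mutual Euclidean distances at least $\sqrt n$. The number of $u\in\mathbb Z^n$ with $|u|^2\le n$ is at most $\sum_ue^{n-|u|^2}\le5^n$. Therefore
$$|\mathcal C|\ge(6k)^n>\big(e(1+k)\big)^n\ge\binom{n+D}{n}.$$
By counting dimensions, there is $\nu:\mathcal C\to\mathbb R$ with $\sum|\nu|=1$ that is orthogonal to all polynomials of degree at most $D$. Choose signs $\varepsilon_g$ with $\varepsilon_g\nu(g)=|\nu(g)|$.

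The function $\phi(u)=(1-|u|^2)_+^3$ is $C^2$ on $\mathbb R^n$, and its Hessian has norm at most $6$. Put $\varrho=\sqrt n/(4K)$ and $t^g=\frac12\mathbf 1+g/(2K)$, and define
$$G(t)=h\sum_{g\in\mathcal C}\varepsilon_g\,\phi\Big(\frac{t-t^g}{\varrho}\Big).$$
The supports have disjoint interiors and $h=\varrho^2/6$. Thus $|G|\le h$, $\|\nabla^2G\|\le1$ and $G(t^g)=h\varepsilon_g$.

*Step 3: a log-concave family.* Consider the convex set
$$\Omega=\big\{(t,\tau)\in\mathbb R^{2n}:\ \tfrac12\le t_l\le1,\ t_l^2\le\tau_l\le1\text{ for all }l\big\}.$$
For $(t,\tau)\in\Omega$, assign to $2n$ bins the values $t_l^2$ and $2-\tau_l$. Assign to two further bins the values
$$p_\pm=1+\frac12\sum_{l=1}^n(\tau_l-t_l^2)\pm G(t).$$
If $N$ is odd, give the remaining bin the value $1$.

All values are positive and they sum to $N$. Each is log-concave in $(t,\tau)$. For $p_\pm$, this holds because $\|\nabla^2G\|\le1$ makes them concave. When $\tau_l=t_l^2$ for all $l$, the density lies in $\mathcal Q_{1/4}$ and $p_\pm=1\pm G(t)$.

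*Step 4: the model.* Let $d=nK$. Choose a continuous map $\xi:\mathcal X\to(\mathbb R^B)^d$ whose components $\xi_i$ lie in the unit $\ell^1$-ball and which takes every value $(s_ie_{a_i})_{i\le d}$, for $(a,s)$ as in Lemma 4. Piecewise linear interpolation in $x_r$ gives such a map.

Split $\{1,\dots,d\}$ into $n$ blocks of size $K$. The parameters are $w\in\mathbb R^{d\times B}$ and $n$ matrices $W^l\in\mathbb R^{KB\times KB}$. Their number is at most $2nK^2B^2\le m$. Writing $\xi^l,w^l\in\mathbb R^{KB}$ for the $l$-th blocks, set
$$t_l=\frac34+\frac{\langle\xi^l(x),w^l\rangle}{4K},\qquad\tau_l=\frac9{16}+\frac{3\langle\xi^l(x),w^l\rangle}{8K}+\frac{\langle\xi^l(x),W^l\xi^l(x)\rangle}{16K^2}.$$
These are affine in the parameters. Let $\Theta$ be the convex set of parameters with $(t,\tau)\in\Omega$ for all $x$. Step 3 then defines a normalized convex model.

The targets are given by $w\in\{\pm1\}^{d\times B}$ and $W^l=w^l(w^l)^\top$. For them, $t_l\in[\frac12,1]$ and $\tau_l=t_l^2$ at every history. They therefore lie in $\Theta$ and form a finite $(N,1/4)$-class.

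*Step 5: the rank bound.* For each $(a,s)$, fix a history at which $\xi$ takes the corresponding value. There, $t=t^{g(z)}$, where $z_i=s_iw_{i,a_i}$ and $g_l(z)$ counts the entries $+1$ in block $l$. The target's log-odds are
$$\ln\frac{p_+}{p_-}=F(z):=\ln\frac{1+G(t^{g(z)})}{1-G(t^{g(z)})},\qquad|F|\le H:=\ln\frac{1+h}{1-h}.$$
Define $\Psi$ by spreading $\nu(g)$ evenly over $\{z:g(z)=g\}$ for each $g\in\mathcal C$, with $\Psi=0$ elsewhere. Then $\sum|\Psi|=1$ and $\sum\Psi F=H$. Averaging a polynomial in $z$ over permutations within blocks gives a polynomial in $g(z)$ of no greater degree [13]. Hence $\Psi$ is orthogonal to all polynomials of degree at most $D$.

Suppose a softmax model with $M$ parameters $\eta$-approximates the class. Its log-odds for the two distinguished bins are affine in its parameters, so they form a matrix of rank at most $M+1$. By (11), this matrix differs from $F(z)$ in each entry by at most $2\sqrt{6N\eta}\le h\le H/2$. Lemma 4 with $\delta=1$ gives $M+1\ge B^{D+1}/9\ge2B^D$. Thus $M\ge m^{D/4}$, which proves the theorem once $c\le c'/4$. ∎

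### A.3 Proof of Theorem 3

Fix $x$ and drop it from the notation. For $q\in\mathcal Q_b$, let $H(q)=\inf_\theta\int qJ(\theta)$, and choose $\theta_q$ with $\mathrm{Reg}(q,\theta_q)\le\gamma\eta$. Consistency gives $\|q-p_{\theta_q}\|_2^2\le\eta$.

By Lemma 2, there is an affine $v^q\ge H(q)-J$ with $\int qv^q\equiv0$. On $\Theta$ we have $v^q\ge-1$, and therefore $\|v^q\|_\infty\le N/b$. The affine map
$$g^q(\theta)=J(\theta_q)-H(q)+v^q(\theta)$$
thus satisfies, on $\Theta$,
$$\|g^q\|_\infty\le G:=2N/b,\qquad\int qg^q\le\gamma\eta,\qquad g^q(\theta)\ge J(\theta_q)-J(\theta).$$

Suppose $p\in\mathcal Q_b$ and $\mathrm{Reg}(p,\theta)\le\gamma\eta$. Then
$$\int pg^q(\theta)\ge\mathrm{Reg}(p,\theta_q)-\gamma\eta\ge\gamma\|p-p_{\theta_q}\|_2^2-\gamma\eta\ge\gamma\Big(\frac12\|p-q\|_2^2-2\eta\Big),$$
and so
$$\int(p-q)\,g^q(\theta)\ge\gamma\Big(\frac12\|p-q\|_2^2-3\eta\Big). \tag{12}$$

Set $\alpha=\gamma\eta/G^2$ and $q_0=1$. Given $q_t$, draw $\xi_t\in\{\pm1\}^N$ with independent coordinates and mean $g^{q_t}(\theta)/G$. Let $q_{t+1}$ be the $\|\cdot\|_2$-projection of $q_t+\alpha G\xi_t$ onto $\mathcal Q_b$. By (12),
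$$\mathbb E\|q_{t+1}-p\|_2^2\le(1-\alpha\gamma)\,\mathbb E\|q_t-p\|_2^2+7\alpha\gamma\eta .$$
After $T=\lceil\ln(1/\eta)/(\alpha\gamma)\rceil$ steps, $\mathbb E\|q_T-p\|_2^2\le C\eta$.

A sequence of signs determines all the $q_t$, and its probability is a product of $NT$ affine functions of $\theta$. Hence $P(\theta)=\mathbb E\ln q_T$ is a polynomial of degree at most $NT\le D$ that does not depend on $p$. It satisfies (4), because the logarithm is bounded and Lipschitz on $[b,1/b]$. The Bernstein argument in the proof of Theorem 1 now applies without change. ∎

### A.4 Proof of Theorem 4

Let $d$ be the largest odd integer with $2d\le r$. Index $2d$ of the lags by pairs $(i,a)\in\{1,\dots,d\}\times\{1,2\}$, and fix the weights of the other lags.

For $(a,s)$ as in Lemma 4 with $B=2$, take the history for which $4x-2$ equals $2s_i$ at position $(i,a_i)$ and is zero elsewhere. The log-odds of $p_w$ at this history are
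$$F(z)=\tanh\Big(2\sum_iz_i\Big),\qquad z_i=s_iw_{i,a_i}.$$
This function is within $1-\tanh2<0.04$ of the majority function $\operatorname{sign}\sum_iz_i$.

By Paturi's theorem [15], there is an absolute $c_1>0$ such that no polynomial of degree at most $c_1d$ is within $\frac13$ of majority on $\{\pm1\}^d$. Linear programming duality gives a function $\Psi$, orthogonal to these polynomials, with $\sum|\Psi|=1$ and inner product at least $\frac13$ with majority. Hence $\sum\Psi F\ge\frac14$. By Lemma 4, every matrix within $\frac18$ of these log-odds has rank at least $2^{c_1d}/144$.

Let $C$ be the larger of the constants in Theorems 1 and 3 for $b=\frac12$. Choose $\eta_0\le\frac12$ with $2\sqrt{12C\eta_0}\le\frac18$. By (11), a Sig-Spline that $C\eta_0$-approximates $\mathcal P_r$ has log-odds within $\frac18$ of the targets'. Its matrix of log-odds has rank at most its number of free parameters. Theorems 1 and 3 therefore give
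$$(m+1)^D\ge2^{c_1d}/144 .$$
In the first case $D$ is an absolute constant, and in the second it is at most an absolute constant times $\gamma^{-2}$. Since $d\ge r/2-2$, both claims follow for large $r$. ∎

### A.5 Proof of Theorem 5

Let $\mathbb E$ denote integration over $\mathcal X$. Let $M=2^{r-1}$ be the number of targets, and put $f_k(x)=\tanh\Lambda(\langle k,x\rangle)$.

Distinct vectors $k,k'$ with $k_1=k_1'=1$ are linearly independent. Hence $\langle k,x\rangle$ and $\langle k',x\rangle$ are independent and uniform modulo one. The $f_k$ have mean zero, so they are orthogonal. Also $\mathbb Ef_k^2=1-\tanh1$, and Pinsker's inequality gives
$$\mathbb E\,\mathrm{KL}(p_k(\cdot|x),1)\ge\tfrac12\mathbb Ef_k^2>\tfrac19 .$$
Let $\ell^x_\pm$ be the two bin averages (10). Define the gain over uniform noise by
$$\Gamma_k(\theta,x)=\tfrac12(1+f_k(x))\,\ell_+^x(\theta)+\tfrac12(1-f_k(x))\,\ell_-^x(\theta).$$
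Then $\mathrm{aKL}(p_k,p_\theta)\ge\frac19-\mathbb E\,\Gamma_k(\theta,\cdot)$. Since $8M^{-1/3}\le11\cdot2^{-r/3}$, it suffices to rule out that every $k$ has a parameter $\theta_k$ with
$$\mathbb E\,\Gamma_k(\theta_k,\cdot)>8(m+1)M^{-1/3}. \tag{13}$$

Assume (13). Then for almost every $x$, all $\ell_\pm^x(\theta_k)$ are finite. Lemma 2 with $q=1$ and $g=\ell^x$, applied where $\ell^x$ is finite, gives a scalar affine function $v_x$ with
$$\ell^x_\pm(\theta_k)\le\pm v_x(\theta_k)\qquad\text{for all }k.$$
Among all solutions of these finitely many linear inequalities, take the one whose coefficient vector has least Euclidean norm. This choice is measurable in $x$. The functions $a_k(x)=v_x(\theta_k)$ span a space $V$ of dimension $n\le m+1$.

Using $\ell_\pm^x\le\ln2$ and $|f_k|\le\tanh1<0.8$, we obtain
$$\Gamma_k(\theta_k,\cdot)\le f_ka_k,\qquad\Gamma_k(\theta_k,\cdot)\le\ln2-\tfrac1{10}|a_k| . \tag{14}$$
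The second inequality and (13) give $\mathbb E|a_k|\le7$, so $V\subset L^1(\mathcal X)$.

By Auerbach's lemma [11], $V$ has a basis $e_1,\dots,e_n$ with $\mathbb E|e_i|=1$ whose coordinate functionals have norm one. The coordinates of each $a_k$ are thus at most $7$ in absolute value.

Put $T=M^{1/3}$ and $E=\{x:\sum_i|e_i(x)|\le T\}$. The complement of $E$ has measure at most $n/T$, and $\mathbb E[e_i^2\mathbf 1_E]\le T$. By (14),
$$\mathbb E\,\Gamma_k(\theta_k,\cdot)\le7\sum_{i=1}^n\big|\mathbb E[f_ke_i\mathbf 1_E]\big|+\frac nT .$$
The $f_k$ are orthogonal with norm at most one, so Bessel's inequality gives $\sum_k(\mathbb E[f_ke_i\mathbf 1_E])^2\le T$. Averaging over $k$ and applying the Cauchy–Schwarz inequality,
$$\frac1M\sum_k\mathbb E\,\Gamma_k(\theta_k,\cdot)\le7n\sqrt{T/M}+\frac nT\le8(m+1)M^{-1/3}.$$
This contradicts (13). ∎
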